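\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}

\title{On the Burnashev exponent of ergodic finite-state Markov channels
with feedback and observed state: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Como, Y\"uksel and Tatikonda on the
reliability function of variable-length block codes over finite-state Markov
channels with feedback. The assumptions are theirs: finite alphabets, a state
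known causally at both ends, and a state chain that is irreducible under every
deterministic stationary input rule. Intersymbol interference and the
zero-error case are included. The converse follows the function
$-\sum_w\log(1-\rho(w))$ of the posterior $\rho$ of the message. Its drift is
bounded by convexity alone, so no reduction to binary hypothesis testing is
needed. One step of policy improvement accounts for the memory of the channel.
Achievability is derived from the ergodic theorem for finite Markov chains.
\end{abstract}

\section{Introduction}

Noiseless feedback leaves the capacity of a discrete memoryless channel (DMC)
unchanged \cite{Shannon56}, but it can greatly shorten the time needed to reach
a given reliability. When the transmission time may depend on the channel
outputs, the best trade-off is known exactly. Burnashev \cite{Burnashev} showed
that the optimal error exponent at average rate $R$ is
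\begin{equation}\label{EB}
E_B(R)=D\left(1-\frac RC\right),\qquad 0<R<C,
\end{equation}
where $C$ is the capacity and $D$ is the largest Kullback--Leibler divergence
between the output laws of two inputs. Como, Y\"uksel and Tatikonda \cite{CYT}
extended (\ref{EB}) to finite-state Markov channels (FSMCs), including those
with intersymbol interference (ISI), where the input affects the next state.
They assume that the alphabets are finite, that both ends observe the state
causally, and that the state chain is irreducible whenever the input is a fixed
function of the state. The constants $C$ and $D$ then become optimal long-run
averages of a mutual information and of a divergence. The present paper gives a
short proof of their theorem under the same assumptions. It covers the case
$D=+\infty$, in which the error probability can be made zero.

For DMCs several proofs of (\ref{EB}) are available. Burnashev's converse
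bounds the drifts of the posterior entropy and of its logarithm, and joins them
in one submartingale; see also \cite{NG}. Berlin, Nakibo\u{g}lu, Rimoldi and
Telatar \cite{BNRT} found a simpler route. They cut the transmission when the
maximum a posteriori (MAP) error probability first falls below a threshold, and
apply Fano's inequality to the first part. For the second part they construct a
partition of the messages into two sets, neither too unlikely, prove an error
bound for sequential binary tests, and apply it conditionally to the partition.
Recently Yavas \cite{Yavas} obtained a converse that is also sharp to second
order, using R\'enyi entropy and the extrinsic Jensen--Shannon (EJS) divergence
of \cite{NJW}. On the achievability side, Yamamoto and Itoh \cite{YI}
introduced a scheme that alternates communication and confirmation phases.

For FSMCs, the proof in \cite{CYT} carries the partition and the binary test of
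\cite{BNRT} over to channels with memory. This leaves two Markov decision
problems with random horizons. They are solved asymptotically by the convex
analytic method \cite{Borkar}, with a concentration bound for empirical
measures, a semicontinuity lemma, and a proof that the lengths of both parts
diverge in probability. The direct part invokes a coding theorem from \cite{TM}
and large deviations results for tests between Markov chains. Later converses
for channels whose state the receiver does not see \cite{AW,HAP} return to
Burnashev's entropy method.

Our converse keeps the cut and the entropy argument of \cite{BNRT} and replaces
the rest. After the cut we follow the function
\[
L(\rho)=-\sum_w\log\bigl(1-\rho(w)\bigr)
\]
of the posterior $\rho$. It lies within $2$ of minus the logarithm of the MAP
error probability. Its drift is a sum of divergences, which two uses of
convexity bound by the divergence cost defining $D$. No partition and no test
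are needed, even for a DMC. The memory of the channel is then handled by the
average-cost optimality inequality. It shows that the expected cost between any
two integrable stopping times is at most the optimal average times the expected
duration, plus a constant. Thus no limit is taken until the last step.

Several of these ideas have precedents. Functions of the posterior log-odds
give lower bounds in active hypothesis testing \cite{NJ}, and the drift of the
average log-odds is the EJS divergence \cite{NJW}. The closest relative of $L$
is the potential in \cite{Yavas}, whose drift is the EJS divergence minus the
mutual information; this is the drift of the weighted sum
$-\sum_w\rho(w)\log(1-\rho(w))$. We are not aware of an earlier use of the
unweighted sum $L$. Our proof of the optimality inequality is Howard's policy
improvement step \cite{Howard}. Optimality equations are used for feedback
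capacity in \cite{TM}, and summing a Poisson equation up to a stopping time is
a known way to prove Wald's identity for Markov chains \cite{Moustakides}. The
coding scheme is that of \cite{YI}, adapted as in \cite{CYT}. We analyze both
of its phases with one law of large numbers, using threshold decoding
\cite{Shannon57} and the test from Stein's lemma \cite{CT}. Beyond textbook
facts on entropy and divergence, we use only the Perron--Frobenius theorem and
the ergodic theorem for finite Markov chains.

The paper is arranged as follows. Section~\ref{sec:setting} describes the model
and states Theorem~\ref{main}. Section~\ref{sec:upper} shows that a reliable
scheme must accumulate large information costs. Section~\ref{sec:mdp} bounds
these costs by the elapsed time and completes the converse.
Section~\ref{sec:scheme} proves achievability, Section~\ref{sec:example} treats
an example, and Section~\ref{sec:concl} concludes. Three short lemmas are
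proved in the appendices.

\section{Formulation of the problem and main result}\label{sec:setting}

\subsection{Ergodic Markov channels}

The input, output and state sets $\mc X$, $\mc Y$, $\mc S$ are finite, and
$\mc Z:=\mc S\times\mc Y$. We write $\mc P(\mc A)$ for the set of probability
vectors on $\mc A$ and $\KL(\cdot\|\cdot)$ for the Kullback--Leibler
divergence. Logarithms are natural.

\begin{definition}
A \emph{Markov channel} consists of a law for the initial state $S_1$ and a
kernel $P_{s,x}\in\mc P(\mc Z)$, $s\in\mc S$, $x\in\mc X$. Given the message
and the whole past, including the current state $S_t$ and input $X_t$, the pair
$Z_t:=(S_{t+1},Y_t)$ has law $P_{S_t,X_t}$.
\end{definition}

For $u\in\mc P(\mc X)$ put $Q_{s,u}:=\sum_xu(x)P_{s,x}$. A \emph{policy} $\pi$
assigns a vector $\pi_s\in\mc P(\mc X)$ to each state. It induces the state
transition matrix $Q_\pi(s,s_+):=\sum_yQ_{s,\pi_s}(s_+,y)$. We identify an
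input with the point mass on it, so that maps $f:\mc S\to\mc X$ are policies.
The following is assumed throughout.

\begin{assumption}\label{irr}
The matrix $Q_f$ is irreducible for each map $f:\mc S\to\mc X$.
\end{assumption}

Every $Q_\pi$ is then irreducible, since it dominates a positive multiple of
$Q_f$ when each $f(s)$ is chosen in the support of $\pi_s$. By the
Perron--Frobenius theorem, the left kernel of $I-Q_\pi$ is spanned by a
probability vector $\mu_\pi$ with positive entries. For a cost function
$g(s,u)$ we write
\[
\bar g(\pi):=\sum_s\mu_\pi(s)\,g(s,\pi_s).
\]

\subsection{Capacity and Burnashev coefficient}

The mutual information cost and the capacity are
\[
c(s,u):=\sum_xu(x)\KL(P_{s,x}\|Q_{s,u}),\qquad C:=\max_\pi\bar c(\pi).
\]
The maximum is attained, because $c$ is continuous and the pairs $(\mu,\pi)$
with $\mu\in\mc P(\mc S)$ and $\mu Q_\pi=\mu$ form a compact set. The
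divergence cost is
\[
d(s,x):=\max_{x'}\KL(P_{s,x}\|P_{s,x'}),\qquad d(s,u):=\sum_xu(x)d(s,x),
\]
and the Burnashev coefficient is
\begin{equation}\label{D}
D:=\max_{f:\mc S\to\mc X}\bar d(f)
=\max_{f_0,f_1:\mc S\to\mc X}\sum_s\mu_{f_0}(s)
\KL\bigl(P_{s,f_0(s)}\|P_{s,f_1(s)}\bigr).
\end{equation}
In \cite{CYT}, $D$ is also written as a supremum over all policies. We recover
the equality of the two forms after Lemma~\ref{bellman}.

If $D=0$, then $P_{s,x}$ does not depend on $x$ and $C=0$. So $D>0$ whenever
$C>0$. If $D<+\infty$, then for each $s$ the laws $P_{s,x}$ have a common
support. In that case, with $\lambda$ the smallest positive entry of the
kernel,
\begin{equation}\label{lambda}
\lambda\le Q_{s,u}(z)\le1\qquad
\text{for all $u\in\mc P(\mc X)$ and all $z$ in this support.}
\end{equation}

\subsection{Variable-length schemes and main result}

Let $\mc F_t:=\sigma(S_1^t,Y_1^t)$ be the receiver's information at time $t$.

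\begin{definition}
A \emph{variable-length block-coding scheme} has a message $W$, uniform on
$\{1,\dots,M\}$ and independent of $S_1$; an encoder
$X_t=\phi_t(W,S_1^t,Y_1^{t-1})$, $t\ge1$; a stopping time $T$ for $(\mc F_t)$;
and an $\mc F_T$-measurable decision $\Psi$. Its error probability is
$\eps:=\P(\Psi\ne W)$ and its rate is $(\log M)/\E[T]$.
\end{definition}

In a sequence of schemes we denote these quantities by $M_n$, $T_n$, $\eps_n$.

\begin{theorem}[Como, Y\"uksel and Tatikonda \cite{CYT}]\label{main}
Consider a Markov channel satisfying Assumption~\ref{irr}, and let $0<R<C$.
\begin{enumerate}
\item Every sequence of schemes with
\begin{equation}\label{constr}
\lim_n\eps_n=0,\qquad\liminf_n\frac{\log M_n}{\E[T_n]}\ge R
\end{equation}
satisfies $\displaystyle\limsup_n\frac{-\log\eps_n}{\E[T_n]}\le E_B(R)$.
\item There is a sequence of schemes satisfying \eqref{constr} such that
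\begin{itemize}
\item if $D<+\infty$, then
$\displaystyle\lim_n\frac{-\log\eps_n}{\E[T_n]}=E_B(R)$;
\item if $D=+\infty$, then $\eps_n=0$ for all $n$.
\end{itemize}
\end{enumerate}
\end{theorem}

\section{An upper bound on the error exponent}\label{sec:upper}

Part 1 is trivial when $D=+\infty$. In this section and the next we therefore
assume $D<+\infty$, and fix a scheme with $M\ge2$ and $\E[T]<\infty$.

We work with the filtration $\mc G_t:=\sigma(S_1,Z_1^t)$, $t\ge0$. Since
$\mc F_t\subseteq\mc G_t$, the time $T$ is a stopping time for it and $\Psi$ is
$\mc G_T$-measurable. Let $U_t\in\mc P(\mc X)$ be the law of $X_t$ given
$\mc G_{t-1}$. Given $\mc G_{t-1}$, the state $S_t$ is known and $Z_t$ has law
$Q_{S_t,U_t}$. If $\sigma\le\sigma'\le T$ are stopping times for $(\mc G_t)$
and the random variables $V_t$ are uniformly bounded, then
\begin{equation}\label{sum}
\E\sum_{t=\sigma+1}^{\sigma'}V_t
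=\E\sum_{t=\sigma+1}^{\sigma'}\E[V_t\mid\mc G_{t-1}].
\end{equation}
Indeed, $\{\sigma<t\le\sigma'\}\in\mc G_{t-1}$, and Fubini's theorem applies
because $\E[T]<\infty$.

\subsection{Two functions of the posterior}

Let $\rho_t(w):=\P(W=w\mid\mc G_t)$, so that $\rho_0$ is uniform. Define
\[
e_t:=1-\max_w\rho_t(w),\qquad
H_t:=-\sum_w\rho_t(w)\log\rho_t(w),\qquad
L_t:=-\sum_w\log\bigl(1-\rho_t(w)\bigr).
\]
The first lemma compares $H_t$ and $L_t$ with the MAP error probability $e_t$.
The second bounds their drifts. Both hold almost surely.

\begin{lemma}\label{compare}
For every $t\ge0$,
\[
H_t\le\log2+e_t\log M,\qquad
\log\frac1{e_t}\le L_t\le\log\frac1{e_t}+2.
\]
\end{lemma}

\begin{lemma}\label{drift}
For every $t\ge1$ we have $e_t\ge\lambda e_{t-1}>0$ and
$|L_t-L_{t-1}|\le M\log(1/\lambda)$. Moreover,
\[
\E[H_{t-1}-H_t\mid\mc G_{t-1}]=c(S_t,U_t),\qquad
\E[L_t-L_{t-1}\mid\mc G_{t-1}]\le d(S_t,U_t).
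\]
\end{lemma}

The proofs are in Appendix~\ref{appA}.

\subsection{Burnashev's bound in terms of accumulated costs}

Fix $0<\delta<1/2$ and, as in \cite{BNRT}, cut the transmission at the stopping
time
\[
\tau:=\min\bigl\{T,\ \inf\{t\ge0:e_t\le\delta\}\bigr\}.
\]

\begin{theorem}\label{costs}
Let $D<+\infty$. Every scheme with $M\ge2$ and $\E[T]<\infty$ has $\eps>0$ and
satisfies
\begin{align}
\E\sum_{t=1}^{\tau}c(S_t,U_t)&\ge(1-\delta-\eps)\log M-\log2,\label{first}\\
\E\sum_{t=\tau+1}^{T}d(S_t,U_t)&\ge\log\frac{\lambda\delta}{\eps}-2.
\label{second}
\end{align}
\end{theorem}

\begin{proof}
Since $\P(\Psi\ne W\mid\mc G_T)=1-\rho_T(\Psi)\ge e_T$, we have
$\eps\ge\E[e_T]>0$. Next,
\[
\lambda\delta\le e_\tau\le\delta+e_T .
\]
The right inequality holds because $e_\tau\le\delta$ or $\tau=T$. The left one
holds because $e_0\ge1/2>\delta$, while
$e_\tau\ge\lambda e_{\tau-1}>\lambda\delta$ if $\tau\ge1$.

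Apply (\ref{sum}) to the increments of $H_t$ and of $L_t$, which are bounded.
By Lemmas~\ref{drift} and~\ref{compare},
\begin{align*}
\E\sum_{t=1}^{\tau}c(S_t,U_t)&=\log M-\E[H_\tau]
\ge\log M-\log2-(\delta+\eps)\log M,\\
\E\sum_{t=\tau+1}^{T}d(S_t,U_t)&\ge\E[L_T]-\E[L_\tau]
\ge\E\Bigl[\log\frac1{e_T}\Bigr]-\log\frac1{\lambda\delta}-2 .
\end{align*}
Jensen's inequality gives $\E[\log(1/e_T)]\ge\log(1/\eps)$.
\end{proof}

\section{Markov decision problems stopped at a random time}\label{sec:mdp}

For a DMC, $c\le C$ and $d\le D$ at every step, so Theorem~\ref{costs} already
bounds $\E[\tau]$ and $\E[T-\tau]$ from below. For an FSMC the same holds up to
a telescoping term. Below, $(g,g^*)$ stands for either $(c,C)$ or $(d,D)$.

\subsection{The optimality inequality}

For $h:\mc S\to\R$ write $Q_{s,u}h:=\sum_{s_+,y}Q_{s,u}(s_+,y)h(s_+)$.

\begin{lemma}\label{bellman}
Let $D<+\infty$. There is a function $h:\mc S\to\R$ such that
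\begin{equation}\label{opt}
g(s,u)\le g^*+h(s)-Q_{s,u}h\qquad
\text{for all $s\in\mc S$ and $u\in\mc P(\mc X)$.}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{appB}. As a side remark, averaging (\ref{opt})
with $u=\pi_s$ against $\mu_\pi$ gives $\bar d(\pi)\le D$ for every policy. By
convexity $\sup_{u'}\KL(Q_{s,u}\|Q_{s,u'})\le d(s,u)$, with equality at point
masses. Hence the supremum over policies of the average of this smaller cost,
which is the other form of $D$ in \cite{CYT}, equals (\ref{D}). When
(\ref{D}) is infinite, so is that supremum.

\begin{theorem}\label{wald}
Let $D<+\infty$. There is a constant $K_g$, depending only on the kernel, such
that for every scheme with $\E[T]<\infty$ and all stopping times
$\sigma\le\sigma'\le T$ for $(\mc G_t)$,
\[
\E\sum_{t=\sigma+1}^{\sigma'}g(S_t,U_t)\le g^*\,\E[\sigma'-\sigma]+K_g .
\]
\end{theorem}

\begin{proof}
By (\ref{opt}), $g(S_t,U_t)\le g^*+\E[h(S_t)-h(S_{t+1})\mid\mc G_{t-1}]$. Sum
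over $\sigma<t\le\sigma'$ and use (\ref{sum}). The terms in $h$ telescope to
$\E[h(S_{\sigma+1})-h(S_{\sigma'+1})]$, which is at most
$K_g:=\max h-\min h$.
\end{proof}

\subsection{Proof of Part 1 of Theorem \ref{main}}

By Theorem~\ref{wald}, the left side of (\ref{first}) is at most
$C\,\E[\tau]+K_c$, and that of (\ref{second}) is at most $D\,\E[T-\tau]+K_d$.
Divide by $C$ and by $D$, respectively, and add. For $C>0$, $D<+\infty$,
$M\ge2$, $\E[T]<\infty$ and $0<\delta<1/2$ we obtain
\begin{equation}\label{finite}
\E[T]\ge(1-\delta-\eps)\frac{\log M}{C}+\frac1D\log\frac\delta\eps-K,
\end{equation}
where $K:=(K_c+\log2)/C+(K_d+2-\log\lambda)/D$ depends only on the kernel.

Now take a sequence satisfying (\ref{constr}) and fix $\delta$. For large $n$
the rate is positive, so $M_n\ge2$, $\E[T_n]<\infty$, and (\ref{finite})
applies. Since $\eps_n\to0$, it forces $\E[T_n]\to\infty$. Dividing
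(\ref{finite}) by $\E[T_n]$ therefore gives
\[
\limsup_n\frac{-\log\eps_n}{\E[T_n]}\le D\left(1-(1-\delta)\frac RC\right).
\]
Letting $\delta\to0$ proves Part 1.\qed

\section{A scheme achieving the Burnashev exponent}\label{sec:scheme}

In this section $D$ may be infinite. We use the ergodic theorem in the
following form \cite[Theorem 1.10.2]{Norris}: for an irreducible Markov chain
on a finite set, with any initial law, the fraction of time spent at each point
converges almost surely to the invariant probability of that point.

\begin{lemma}\label{lln}
Let $\pi$ be a policy and let $q_s\in\mc P(\mc Z)$, $s\in\mc S$. Start the
channel in any state, and let $X_t$ have law $\pi_{S_t}$ given the past. Put
\[
\Lambda_m:=\prod_{t=1}^m\frac{P_{S_t,X_t}(Z_t)}{q_{S_t}(Z_t)},\qquad
J:=\sum_{s,x}\mu_\pi(s)\pi_s(x)\KL(P_{s,x}\|q_s).
\]
Almost surely, $\frac1m\log\Lambda_m\to J$ if $J<+\infty$, and
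$\Lambda_m=+\infty$ for all large $m$ if $J=+\infty$.
\end{lemma}

\begin{proof}
The triples $(S_t,X_t,Z_t)$ form a Markov chain on the set where
$\pi_s(x)P_{s,x}(z)>0$. It is irreducible because $Q_\pi$ is, and its invariant
law is $\mu_\pi(s)\pi_s(x)P_{s,x}(z)$. Under this law the function
$\log(P_{s,x}(z)/q_s(z))$ has mean $J$, and it is never $-\infty$. If $J$ is
finite, apply the ergodic theorem. Otherwise the function is $+\infty$ at some
triple, and the chain visits that triple almost surely.
\end{proof}

Fix $\gamma\in(R/C,1)$ and $D'\in(0,D)$. The scheme has $M_n:=\lceil
e^{nR}\rceil$ messages and runs in epochs of $n$ channel uses. An epoch
consists of a communication phase of length $\hat n:=\lceil\gamma n\rceil$ and
a confirmation phase of length $\tilde n:=n-\hat n$. Both ends know the state
in which a phase starts, so each phase is designed separately for each starting
state. Within a phase, time is counted from $1$.

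\medskip\noindent\textbf{A block code for the communication phase.}
Let $\pi$ attain $C$. Choose $R'\in(R/\gamma,C)$ and put $\Gamma:=e^{\hat
nR'}$. A codeword is a sequence $a=(a_1,\dots,a_{\hat n})$ of maps
$\mc S\to\mc X$, and is sent as $X_t=a_t(S_t)$. Draw $2M_n$ codewords, all
symbols $a_t(s)$ being independent with law $\pi_s$. The probability of an
observation $z=z_1^{\hat n}$ under the codeword $a$, and its mean over $a$, are
\[
p_a(z)=\prod_tP_{s_t,a_t(s_t)}(z_t),\qquad q(z)=\prod_tQ_{s_t,\pi_{s_t}}(z_t).
\]
Say that $a$ \emph{passes} if $p_a(z)>\Gamma q(z)$. The decoder outputs the
passing codeword if there is exactly one, and an arbitrary message otherwise.

Call a transmission \emph{bad} if the sent codeword does not pass or another
one does. Averaged over the codebook, the inputs are distributed as in
Lemma~\ref{lln}. Taking $q_s=Q_{s,\pi_s}$ there gives $J=C>R'$, so the sent
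codeword passes with probability tending to $1$. Any other codeword is
independent of the observation, so by Markov's inequality it passes with
probability at most $1/\Gamma$. As $2M_n/\Gamma\to0$, the average probability
$\eta_n$ of a bad transmission tends to $0$. Fix a codebook that does at least
as well as this average, and keep its best $M_n$ codewords. Deleting codewords
creates no bad transmission, so each remaining message is decoded wrongly with
probability at most $2\eta_n$.

\medskip\noindent\textbf{A test for the confirmation phase.}
Let $f_0,f_1$ attain the maximum in (\ref{D}). By feedback the encoder knows
the tentative decision just made. It sends $X_t=f_0(S_t)$ if that decision is
correct, and $X_t=f_1(S_t)$ if not. Let $p_0$ and $p_1$ be the resulting laws
of $Z_1^{\tilde n}$. The receiver \emph{accepts} the decision if its
observation $z$ satisfies
\[
p_1(z)\le\beta_n\,p_0(z),\qquad\text{where}\quad
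\beta_n:=\begin{cases}e^{-\tilde nD'}&\text{if }D<+\infty,\\
0&\text{if }D=+\infty.\end{cases}
\]
Summing this inequality over $z$ shows that a wrong decision is accepted with
probability at most $\beta_n$. Lemma~\ref{lln} with $\pi=f_0$ and
$q_s=P_{s,f_1(s)}$ has $\Lambda_{\tilde n}=p_0/p_1$ and $J=D$. Hence a correct
decision is accepted with probability tending to $1$.

\medskip
Epochs are repeated with the same message until a decision is accepted, and
that decision is $\Psi$. Let $N$ be the number of epochs used. The last test
involves the state $S_{nN+1}$, so we set $T_n:=nN+1$. Then $T_n$ is a stopping
time for $(\mc F_t)$ and $\Psi$ is $\mc F_{T_n}$-measurable.

\begin{proposition}\label{ach}
Let $0<R<C$, $R/C<\gamma<1$ and $0<D'<D$. The schemes above satisfy
$\E[T_n]/n\to1$, and $\eps_n\le2\beta_n$ for all large $n$.
\end{proposition}

\begin{proof}
Condition on the message and on the past at the start of an epoch. The epoch
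ends in a rejection only if the tentative decision is wrong or a correct one is
rejected. Since $\mc S$ is finite, this has probability at most some
$\alpha_n\to0$, whatever the conditioning. Thus
$\P(N\ge k)\le\alpha_n^{k-1}$ and $\E[N]\to1$. Under the same conditioning, the
epoch ends by accepting a wrong decision with probability at most $\beta_n$.
Therefore $\eps_n\le\beta_n\sum_{k\ge1}\P(N\ge k)=\beta_n\E[N]$.
\end{proof}

We can now prove Part 2 of Theorem~\ref{main}. By Proposition~\ref{ach} the
rates tend to $R$ and $\eps_n\to0$. If $D=+\infty$, then $\eps_n=0$ for all
large $n$, and we discard the first few schemes. If $D<+\infty$, then
\[
\liminf_n\frac{-\log\eps_n}{\E[T_n]}\ge(1-\gamma)D'.
\]
Take $\gamma_k\downarrow R/C$ and $D'_k\uparrow D$. For each $k$ choose a
scheme with rate at least $R-1/k$, error probability at most $1/k$, and
exponent at least $(1-\gamma_k)D'_k-1/k$. This sequence satisfies
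(\ref{constr}), and its exponents have lower limit at least $E_B(R)$. By Part 1
they converge to $E_B(R)$.\qed

\section{An example}\label{sec:example}

The correction in Theorem~\ref{wald} can be computed for the two-state channel
with ISI studied in \cite{CYT}. Let $\mc S=\{G,B\}$ and $\mc X=\mc Y=\{0,1\}$.
In state $s$ the input $x$ is flipped with probability $p_s\in(0,1/2)$.
Independently, the state changes with probability $\theta_{s,x}\in(0,1)$.
Writing $\mathrm{kl}$ for the binary divergence, we have
\[
d(s,x)=\mathrm{kl}(p_s\|1-p_s)+\mathrm{kl}(\theta_{s,x}\|\theta_{s,1-x}),
\qquad
D=\max_{i,j\in\{0,1\}}
\frac{\theta_{B,j}\,d(G,i)+\theta_{G,i}\,d(B,j)}{\theta_{G,i}+\theta_{B,j}}.
\]
For a maximizing pair $(i,j)$, the function $h$ constructed in
Appendix~\ref{appB} solves
\[
D=d(G,i)-\theta_{G,i}\bigl(h(G)-h(B)\bigr)
=d(B,j)+\theta_{B,j}\bigl(h(G)-h(B)\bigr).
\]
Hence $K_d=|d(G,i)-d(B,j)|/(\theta_{G,i}+\theta_{B,j})$. This bounds what any
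encoder and stopping rule can gain, in expected total divergence, over the
stationary rate $D$.

\section{Conclusions}\label{sec:concl}

We have reproved the formula $E_B(R)=D(1-R/C)$ for FSMCs that satisfy
Assumption~\ref{irr} and whose state is observed causally at both ends. The
converse comes from the drifts of two functions of the posterior and from one
optimality inequality, and it passes through the finite-length bound
(\ref{finite}). The direct part comes from one law of large numbers. The
optimality inequality uses the fact that the receiver sees a finite state, and
we make no claim for channels whose state is hidden.

\appendix

\section{Proofs for Section \ref{sec:upper}}\label{appA}

\begin{proof}[Proof of Lemma \ref{compare}]
The bound on $H_t$ is Fano's inequality for the law $\rho_t$. A most likely
message contributes exactly $\log(1/e_t)$ to $L_t$. Every other message has
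$\rho_t(w)\le1/2$, so it contributes between $0$ and $2\rho_t(w)$. These
contributions add up to at most $2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{drift}]
Condition on $\mc G_{t-1}$ and write $\rho=\rho_{t-1}$ and $s=S_t$. Let $x_w$
be the input that message $w$ would produce at time $t$, and put
$P_w:=P_{s,x_w}$. Then $Z_t$ has law $Q:=\sum_w\rho(w)P_w=Q_{s,U_t}$. Bayes'
rule gives
\[
\rho_t(w)=\rho(w)\,\frac{P_w(Z_t)}{Q(Z_t)} .
\]
By (\ref{lambda}) and induction on $t$, all posteriors are positive. Since
$M\ge2$, they are also less than $1$. We may therefore define
$Q_w:=\sum_{v\ne w}\rho(v)P_v/(1-\rho(w))$, the law of $Z_t$ given $W\ne w$.
Summing Bayes' rule over the messages other than $w$ gives
\begin{equation}\label{bayes}
1-\rho_t(w)=\bigl(1-\rho(w)\bigr)\frac{Q_w(Z_t)}{Q(Z_t)} .
\end{equation}
By (\ref{lambda}) the last ratio lies in $[\lambda,1/\lambda]$. This proves the
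bound on $|L_t-L_{t-1}|$. Since $e_t=\min_w(1-\rho_t(w))$, it also proves
$e_t\ge\lambda e_{t-1}>0$.

The expected decrease of entropy is the mutual information between $W$ and
$Z_t$, namely $\sum_w\rho(w)\KL(P_w\|Q)=c(s,U_t)$. For $L_t$, equation
(\ref{bayes}) gives
\[
\E[L_t-L_{t-1}\mid\mc G_{t-1}]=\sum_w\KL(Q\|Q_w)
\le\sum_w\rho(w)\KL(P_w\|Q_w)
\le\sum_w\rho(w)\,d(s,x_w)=d(s,U_t).
\]
The first inequality is convexity of $\KL$ in its first argument, applied to
$Q=\rho(w)P_w+(1-\rho(w))Q_w$. The second is convexity in the second argument,
because $Q_w$ is a mixture of the laws $P_{s,x}$.
\end{proof}

\section{Proofs for Section \ref{sec:mdp}}\label{appB}

\begin{proof}[Proof of Lemma \ref{bellman}]
Let $\mc U$ be $\mc P(\mc X)$ if $g=c$, and the set of point masses if $g=d$.
In both cases $g^*$ is the maximum of $\bar g$ over policies with values in
$\mc U$. Let $\pi$ attain it. The range of $I-Q_\pi$ is the orthogonal
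complement of $\mu_\pi$, so it contains the vector $(g(s,\pi_s)-g^*)_s$. Hence
there is $h$ for which
\[
\Delta(s,u):=g(s,u)-g^*-h(s)+Q_{s,u}h
\]
vanishes whenever $u=\pi_s$.

Fix $s\in\mc S$ and $u\in\mc U$. Let $\pi'$ agree with $\pi$ except that
$\pi'_s=u$. Averaging against the invariant law $\mu_{\pi'}$ cancels the terms
in $h$, so
\[
\mu_{\pi'}(s)\,\Delta(s,u)=\sum_r\mu_{\pi'}(r)\,\Delta(r,\pi'_r)
=\bar g(\pi')-g^*\le0 .
\]
Since $\mu_{\pi'}(s)>0$, we get $\Delta(s,u)\le0$. When $g=d$, the function
$\Delta(s,\cdot)$ is affine, so the inequality extends from point masses to all
of $\mc P(\mc X)$.
\end{proof}

\end{document}
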